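# How Light Can the Errors of Pseudo Data Be? Sharp Thresholds for Rough Regression Functions

Claude

*Autonomous unpublished manuscript*

## Summary

Pseudo data replace heavy-tailed regression errors by bounded ones, but they depend on the unknown regression function. We ask which errors can be produced from the observations alone, up to a vanishing total variation distance. The function has Hölder smoothness $0<s<1/2$. The error density $f$ is known, positive and symmetric, with every $f^{(j)}/f$ bounded, as for Student errors.

No fixed bounded or Gaussian error law can then be produced, although a fixed logistic law can. The least attainable Gaussian variance is asymptotically $v(s)\log n$, and the least attainable bound on the errors is asymptotically $\Lambda(s)\log n$. We identify both constants through the real zeros of the differential operators that keep $f$ nonnegative. For Cauchy errors, $v(s)=2(1-2s)$ when $s\ge1/6$, the function $v$ has infinitely many linear pieces, and
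$$v(s)\sim\frac{32}{\pi^2}\left\{\frac{\log(1/s)}{\log\log(1/s)}\right\}^2\qquad(s\to0).$$
The thresholds are not determined by the Fisher information, or even by the distribution of the score.

*Some key words:* Cauchy errors; Le Cam deficiency; Lower bound; Pseudo data; Robust smoothing.

## 1. Introduction

This paper determines a limit to the use of pseudo data in robust smoothing. Given observations $y_i=g_i+\epsilon_i$ and a bounded function $\psi$, the pseudo data $g_i+\psi(\epsilon_i)$ follow an additive model with independent bounded errors. Oh, Nychka and Lee (2007) use them to carry least squares methods over to heavy-tailed errors. Their theorem concerns smoothers with quadratic penalties. Their proposal is wider: a computable substitute, the empirical pseudo data, may be passed to any thresholding scheme or rule for selecting a smoothing parameter.

The strongest justification of this proposal would be a substitute whose joint distribution approaches that of a light-tailed additive model. Every guarantee for bounded loss in that model would then transfer at once. For regular error densities and smoothness above $1/2$, a Gaussian substitute of constant variance is known to exist.

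We treat smoothness below $1/2$, for known symmetric densities with all ratios $f^{(j)}/f$ bounded. A lower bound shows that any substitute with independent, identically distributed errors has at least exponential tails over a specified range. It applies to all transformations, including randomized ones that combine all the observations. A matching construction then gives the exact thresholds for Gaussian and for bounded errors.

### 1·1. *Previous work*

Pseudo data for smoothing go back to Cox (1983). For a known regular error density with Fisher information $I$, Grama and Nussbaum (2002) prove asymptotic equivalence to Gaussian regression with variance $1/I$, over bounded Hölder balls of smoothness above $1/2$. Cai and Zhou (2009) use bin medians to treat unknown symmetric errors and smoothness above $3/4$. Efromovich and Samarov (1996) and Brown and Zhang (1998) give examples in which equivalence of nonparametric experiments fails at smoothness $1/2$ or less. These results do not say how much extra noise restores a one-sided comparison.

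The closest work is that of Lou, Bresler and Pananjady (2024). They use signed kernels to turn a single Laplace, Erlang or uniform observation into a nearly Gaussian one. Their errors are exponentially small in the target variance, so a variance of order $\log n$ suffices for $n$ observations. Brennan, Bresler and Huleihel (2018) give related transformations for two-point parameter sets. Our results cover polynomial tails and give the optimal constant over all transformations as a function of the smoothness. To our knowledge these thresholds are new.

Several tools are borrowed. Comparing experiments through decision problems is due to Blackwell (1953). Lower bounds that add up many small decisions appear in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). We discretize a pilot estimate as in Le Cam (1986), using the random rounding of Impagliazzo et al. (2022). Sampling with unbiasedly estimated probabilities is the idea behind the Bernoulli factory of Keane and O'Brien (1994).

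### 1·2. *Outline of the paper*

Section 2 formulates the problem and Section 3 states the main results. Section 4 describes the transformation, Section 5 evaluates the thresholds in examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Attainable pseudo data

### 2·1. *Transformations of the additive model*

We observe
$$y_i=g_i+\epsilon_i,\qquad i=1,\dots,n,$$
where $g$ lies in a set $\mathcal G_n\subset\mathbb R^n$ and the errors are independent with density $f$. A *transformation* is a Markov kernel that produces $z\in\mathbb R^n$ from $y$. It may depend on $f$ and $\mathcal G_n$, but not on $g$. For a law $Q$ on the line, let $e_1,\dots,e_n$ be independent with law $Q$, and put
$$\Delta_n(Q)=\inf_{\text{transformations}}\ \sup_{g\in\mathcal G_n}\ \sup_A\big|\Pr\nolimits_g(z\in A)-\Pr(g+e\in A)\big|.$$
This is Le Cam's deficiency. A sequence $Q_n$ is *attainable* if $\Delta_n(Q_n)\to0$. The opposite extreme is $\Delta_n(Q_n)\to1$.

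### 2·2. *Critical slopes*

Write $\partial$ for differentiation. Call a nonzero real polynomial $P$ *admissible* if $P(-\partial)f\ge0$ everywhere. For $k\ge1$ define
$$B_k=\inf\{|b|: b\text{ is a real zero of an admissible polynomial of degree at most }k\}.$$
Under Assumption 1 below, Lemmas 2 and 3 give
$$\sup|f'/f|=B_1=B_2\ge B_3=B_4\ge\cdots,\qquad B_k>0.\tag{1}$$
With $\tau_k=\max(1-2ks,0)$, set
$$v(s)=2\max_{k\ge1}\frac{\tau_k}{B_k^2},\qquad \Lambda(s)=\sum_{k\ge1}\frac{\tau_k-\tau_{k+1}}{B_k}.\tag{2}$$
Only finitely many terms are nonzero for each $s>0$.

## 3. Asymptotic limits for pseudo data

We make two assumptions, which are discussed in Appendix A.

*Assumption 1.* The density $f$ is positive, symmetric and infinitely differentiable, and $f^{(j)}/f$ is bounded for each $j$.

*Assumption 2.* For constants $0<s<1/2$ and $D_0,D>0$,
$$[-D_0n^{-s},D_0n^{-s}]^n\subset\mathcal G_n\subset\{g:|g_i-g_j|\le D(|i-j|/n)^s\text{ for all }i,j\}.$$

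### 3·1. *A lower bound and a matching construction*

For laws $Q_n$, define the upper quantiles
$$t_n(\alpha)=\sup\{t:Q_n[t,\infty)\ge n^{-\alpha}/2\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $Q_n$ be arbitrary laws, $k\ge1$ and $0\le\alpha<\beta\le\tau_k$. If*
$$\limsup_{n\to\infty}\frac{t_n(\beta)-t_n(\alpha)}{\log n}<\frac{\beta-\alpha}{B_k},$$
*then $\Delta_n(Q_n)\to1$. The same implication holds along any subsequence.*

A fixed law with all exponential moments finite has $t_n(\beta)=o(\log n)$, and so $\Delta_n\to1$. This covers every fixed Gaussian law, and the law of $\psi(\epsilon_1)$ for every bounded $\psi$. Thus no version of empirical pseudo data reproduces the distribution of the pseudo data uniformly over $\mathcal G_n$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every fixed logistic law of sufficiently large scale is attainable.*

*(b) Let $V$ be even, convex and infinitely differentiable, with $V(0)=0$ and $V>0$ elsewhere. Suppose that, for every $k\ge1$,*
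$$|V'(t)|<B_k\quad\text{whenever}\quad V(t)\le\tau_k.\tag{3}$$
*Then the laws with densities proportional to $n^{-V(z/\log n)}$ are attainable.*

*Remark 1.* Condition (3) is necessary apart from the case of equality. The laws in (b) give mass $n^{-V(t)+o(1)}$ to $[t\log n,\infty)$ for $t>0$. If $V'(t)>B_k$ and $V(t)\le\tau_k$, then Theorem 1 applies with $\beta=V(t)$ and $\alpha$ slightly smaller.

### 3·2. *Gaussian errors and bounded errors*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) For $Q_n=N(0,\sigma_n^2)$,*
$$\Delta_n(Q_n)\to\begin{cases}0&\text{if }\liminf\sigma_n^2/\log n>v(s),\\ 1&\text{if }\limsup\sigma_n^2/\log n<v(s).\end{cases}$$

*(b) If $\liminf M_n/\log n>\Lambda(s)$, some sequence of symmetric laws on $[-M_n,M_n]$ is attainable. If $\limsup M_n/\log n<\Lambda(s)$, then $\Delta_n(Q_n)\to1$ for every sequence of laws on $[-M_n,M_n]$.*

## 4. The transformation

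The form of (3) has an informal explanation. A pseudo observation at which the log density has slope $-b$ carries a likelihood close to $e^{b\theta}$ for a small shift $\theta$. One real observation can imitate this likelihood through order $k$ if $|b|<B_k$, and cannot if $|b|>B_k$. Neighbouring observations can repair the mismatch, except on the scale $n^{-s}$ at which $g_i$ varies freely. A mismatch of order $k$, repeated at $n^{1-\tau}$ points, is detectable when $n^{1-\tau}n^{-2ks}\to\infty$.

The transformation for Theorem 2(b) has four steps.

1. **Centring.** Subtract randomly rounded block medians.
2. **Marking.** Independently declare each index special with probability $(\log n)^{-5}$, and ordinary otherwise.
3. **Ordinary points.** From each ordinary observation, draw a value in the central part of the target law. Also draw a nearly independent random sign that carries a little information about $g_i$.
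4. **Special points.** Draw the remaining values, including all those in the tails, from the observation at that point and the signs at nearby points. Then undo the centring at every point.

The sampling densities are given in Appendix C.

## 5. Examples

For $1/6\le s<1/2$, equations (1) and (2) reduce to
$$v(s)=2(1-2s)/B_1^2,\qquad\Lambda(s)=(1-2s)/B_1.$$
The Student $t_\nu$ density has $B_1=(\nu+1)/(2\sqrt\nu)$. In this range, therefore, $v(s)=2(1-2s)$ for Cauchy errors, and $v(s)=3(1-2s)/2$ for the $t_3$ errors simulated by Oh et al. (2007). For sufficiently small $s$ the higher slopes take over.

**Theorem 4.** *(a) For the standard logistic density and for $f(x)=1/(\pi\cosh x)$, $B_k=1$ for all $k$.*

*(b) For the $t_\nu$ density with $\nu\ge1$, $B_k=O(\log\log k/\log k)$. The functions $v$ and $\Lambda$ tend to infinity as $s\to0$, and each has infinitely many linear pieces.*

*(c) For the standard Cauchy density,*
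$$B_k\sim\frac\pi4\,\frac{\log\log k}{\log k}\qquad(k\to\infty).$$
*Consequently, as $s\to0$,*
$$\Lambda(s)\sim\frac4\pi\,\frac{\log(1/s)}{\log\log(1/s)},\qquad v(s)\sim2\Lambda(s)^2.$$

The Cauchy score is $\sin(2\arctan\epsilon)$, and the score of the hyperbolic secant density in (a) is $\tanh\epsilon$. Under their respective densities, both have the arcsine law on $[-1,1]$. Yet $v$ is unbounded in the first case and equals $2(1-2s)$ throughout in the second. The distribution of the score therefore does not determine the thresholds.

## 6. Conclusions

Under Assumptions 1 and 2, heavy tails can be traded for exponential tails at constant variance. Gaussian or bounded errors cost a logarithm, with the constants in (2).

These limits concern the transfer of all procedures at once. They do not prevent a particular smoother from behaving like its pseudo data version. The construction uses the error density and is an asymptotic existence result, whereas the lower bound applies equally when the density is unknown. The case $s=1/2$ and densities with unbounded score are not treated.

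## A. Comments on assumptions

Assumption 1 holds for Student, logistic and hyperbolic secant densities. It excludes finite Gaussian mixtures. It implies that all derivatives of $f$ are bounded and integrable, that $\int f^{(j)}=0$ for $j\ge1$, and that $f(x-\theta)\le Cf(x)$ for $|\theta|\le1$.

Assumption 2 holds for a Hölder ball of exponent $s$ sampled at the points $i/n$, with or without a bound on the supremum norm. It also holds for a Hölder ball of exponent $sd\le1$ on $[0,1]^d$, sampled on a dyadic grid listed along the Hilbert curve. Indeed, any $m$ consecutive points then have diameter $O\{(m/n)^{1/d}\}$. This includes images of Hölder exponent below one, and Lipschitz functions of three variables.

Below, $L=\log n$ and $E_\theta h=\int h(x)f(x-\theta)\,dx$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $g$. The lemmas are in Appendix F.

## B. Proof of Theorem 1

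We construct a prior and a payoff whose conditional mean given the real data is always nonnegative. Ideal pseudo data would allow one to select points at which its mean is negative.

Put $a=t_n(\beta)$. By the hypothesis and Lemma 2(b), there are $b,\omega>0$ and a polynomial $P$ of degree at most $k$ such that, for large $n$,
$$P(-\partial)f\ge cf,\qquad P(b)<0,\qquad b\{a-t_n(\alpha)\}\le(\beta-\alpha-\omega)L.$$

*The prior and the payoff.* Let $\delta=D_0n^{-s}/k$, and let the $g_i$ be independent and uniform on $\{0,\delta,\dots,k\delta\}$. Then $g\in\mathcal G_n$. Write $\nabla u(\theta)=\{u(\theta+\delta)-u(\theta)\}/\delta$. The expression $\delta^kP(\nabla)u(0)$ is a combination of $u(0),\dots,u(k\delta)$ with bounded coefficients. Hence it equals $E\{w(g_1)u(g_1)\}$ for a function $w$ with $|w|\le C$. For smooth $u$, the mean value theorem gives
$$E\{w(g_1)u(g_1)\}=\delta^k\Big\{P(\partial)u(0)+O\Big(\delta\max_{j\le k+1}\sup_{[0,1]}|u^{(j)}|\Big)\Big\}.\tag{4}$$
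For $u(\theta)=f(y-\theta)$ the right side is at least $\delta^k(c-C\delta)f(y)$. Thus, for large $n$ and every value of $y_i$,
$$E\{w(g_i)\mid y_i\}\ge0.\tag{5}$$

*The selection rule.* Choose a smooth nondecreasing function $\chi$ that equals $e^{bx}$ for $x\le0$ and is constant for $x\ge1$. For $0\le\theta\le1$ and $0\le j\le k+1$,
$$\chi^2\le C\chi,\qquad|\chi^{(j)}(x+\theta)|\le C\chi(x),\qquad P(\partial)\chi(x)\le P(b)\chi(x)+C1_{\{x>0\}}.\tag{6}$$
Let $\mu=E\chi(e_1-a)$. By the definition of the quantiles,
$$\mu\ge\tfrac12n^{-\alpha}e^{-b\{a-t_n(\alpha)\}}\ge\tfrac12n^{-\beta+\omega},\qquad Q_n(a,\infty)\le\tfrac12n^{-\beta}=o(\mu).$$
Since $\beta\le1-2ks$, we have $n\mu\delta^{2k}\to\infty$. Define
$$S=\sum_iw(g_i)\chi(z_i-a),\qquad N=\sum_i\chi(z_i-a).$$

*Ideal pseudo data.* Suppose $z=g+e$. Apply (4) and (6) to $u(\theta)=E\chi(e_1+\theta-a)$. For some $c_1,C_1>0$ and large $n$,
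$$ES\le-2c_1n\mu\delta^k,\qquad EN\le C_1n\mu,\qquad\operatorname{var}S+\operatorname{var}N\le Cn\mu.$$
By Chebyshev's inequality, the event
$$A=\{S\le-c_1n\mu\delta^k,\ N\le2C_1n\mu\}$$
has probability tending to one.

*Transformed data.* Suppose $z$ is obtained from $y$ by any transformation. Given $(y,z)$, the $g_i$ are independent, and each has its posterior law given $y_i$. By (5) and (6),
$$E(S\mid y,z)\ge0,\qquad\operatorname{var}(S\mid y,z)\le CN.$$
Since $N$ is a function of $z$, the conditional Chebyshev inequality gives $\Pr(A)\le C/(n\mu\delta^{2k})$. This tends to zero uniformly over transformations.

The difference between the two probabilities of $A$ is at most the prior average of the total variation distances given $g$. Hence $\Delta_n(Q_n)\to1$. The argument is unchanged along a subsequence. ∎

## C. Proof of Theorem 2

Fix an integer $K\ge14/s$, and take the operation $u\mapsto u^\sharp$ and the norm $\|u\|$ from Lemma 1. For $|\theta|\le n^{-s/7}$,
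$$E_\theta u^\sharp=u(\theta)+O(n^{-2}\|u\|).\tag{7}$$
All bounds below are uniform in $g\in\mathcal G_n$, and $n$ is large.

*Step 1: centring.* Divide the indices into consecutive blocks with lengths between $n^{5/6}$ and $2n^{5/6}$. In each block, let $m^*$ be the median of the average of the distributions of the $y_i$. By symmetry of $f$, it lies between the extreme values of $g_i$ in the block, which differ by $O(n^{-s/6})$. The average density is bounded below near $m^*$. By Hoeffding's inequality, the sample median is therefore within $n^{-1/3}$ of $m^*$, except with probability at most $2\exp(-cn^{1/6})$.

Round the sample medians down to a grid of mesh $n^{-s/6}$ with an independent uniform shift. The probability that some $m^*$ is within $n^{-1/3}$ of the grid is at most $2n^{1/6-1/3+s/6}\le2n^{-1/12}$. With probability tending to one, then, every rounded sample median equals the rounded $m^*$.

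At a cost of $o(1)$ in total variation, we may thus analyse the transformation with the rounded $m^*$ in place of the rounded medians. Call the resulting vector $\bar g$ and condition on the shift, so that $\bar g$ is nonrandom. The variables $x_i=y_i-\bar g_i$ are independent with densities $f(\cdot-\theta_i)$, where
$$\theta_i=g_i-\bar g_i,\qquad|\theta_i|\le n^{-s/7}.$$
If $q$ is the target density, it remains to approximate the product of the densities $q(\cdot-\theta_i)$ and then add back $\bar g$. Write
$$\lambda_z(\theta)=q(z-\theta)/q(z).$$

For the logistic density of scale $A$, $\sup_z\|\lambda_z-1\|=O(1/A)$. For large $A$, therefore, $q(z)\lambda_z^\sharp(x_i)$ is nonnegative, and its integral over $z$ is $1^\sharp=1$. Draw $z_i$ from this density. By (7) the total variation error is $O(n^{-2})$ for each $i$, which proves (a).

*Step 2: splitting the target.* Now let $q$ be as in (b). Its normalizing integral is bounded below, so
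$$q(z)\le Cn^{-V(z/L)}.\tag{8}$$
Define $t_1>0$ by $V(t_1)=2$. For a small $t_0\in(0,t_1)$ put
$$Z_0=\{|z|\le t_0L\},\qquad Z_1=\{t_0L<|z|\le t_1L\}.$$
By (8) and convexity, $q(\cdot-\theta)$ has mass $O(n^{-2})$ outside $Z_0\cup Z_1$ for $|\theta|\le1$. Uniformly on $Z_0\cup Z_1$,
$$\|\lambda_z-e^{b(z)\,\cdot}\|=O(1/L),\qquad b(z)=V'(z/L).\tag{9}$$

Let $\gamma=L^{-5}$. As $V(t_0)>0$,
$$\gamma^{-1}\int_{Z_1}q\to0.\tag{10}$$
Let $p^0_\theta$ be the density $q(\cdot-\theta)$ conditioned on $Z_0$, and define the density
$$p^1_\theta(z)=\gamma^{-1}q(z-\theta)1_{Z_1}(z)+\Big\{1-\gamma^{-1}\int_{Z_1}q(t-\theta)\,dt\Big\}p^0_\theta(z).$$
The mixture $(1-\gamma)p^0_\theta+\gamma p^1_\theta$ is within $O(n^{-2})$ of $q(\cdot-\theta)$ in total variation.

Mark each index special with probability $\gamma$, independently of everything else. It suffices to show the following for a set of markings of probability tending to one. Given the marks, we can approximate the product law with factors $p^0_{\theta_i}$ at ordinary indices and $p^1_{\theta_i}$ at special ones.

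*Step 3: ordinary indices.* For $z\in Z_0$, $w\in\{-1,1\}$ and $\kappa>0$, consider the functions of $\theta$
$$F_{z,w}(\theta)=(1+\kappa w\theta)\frac{p^0_\theta(z)}{p^0_0(z)},\qquad G_z(\theta)=\frac{p^1_\theta(z)}{p^0_0(z)}.$$
We have $p^0_\theta(z)/p^0_0(z)=\lambda_z(\theta)/\int\lambda_t(\theta)p^0_0(t)\,dt$ and $V'(0)=0$. By (9) and (10), both functions are uniformly as close to $1$ in norm as we wish, provided $t_0$ and $\kappa$ are small and $n$ is large. Fix $t_0$ and $\kappa$ so that $F_{z,w}^\sharp\ge1/2$ and $G_z^\sharp\ge1/2$ everywhere.

At an ordinary index $j$, draw $(z_j,w_j)$ from
$$\tfrac12p^0_0(z)F_{z,w}^\sharp(x_j),$$
which has total mass one by linearity. By (7), at a total cost of $O(1/n)$ we may assume that all these $z_j$ and $w_j$ are independent, that $z_j$ has density $p^0_{\theta_j}$, and that $Ew_j=\kappa\theta_j$.

*Step 4: information from neighbours.* Put $k_0=\lfloor1/(2s)\rfloor+1\le K$. Divide the indices into consecutive blocks with lengths between $L^7$ and $2L^7$. Except with probability at most $ne^{-cL^2}$, each block has at most $4L^2$ special indices. On the exceptional event, output anything. Otherwise, assign to each special index $k_0$ groups of $\lceil L^4\rceil$ ordinary indices from its block, with all groups disjoint.

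Fix a special index $i$. Over its $l$th group, average the quantities $w_j/\kappa+\bar g_j-\bar g_i$. Let $T_l$ be this average clipped to $[-1/L,1/L]$. Before clipping, the average is bounded and has mean $\theta_i+O(L^7n^{-s})=o(1/L)$. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-cL^2}$. Hence
$$|T_l|\le1/L,\qquad|ET_l-\theta_i|\le\delta,\qquad\text{where }\delta=CL^7n^{-s}.\tag{11}$$
The variables $T_l$, over all $l$ and all special indices, are independent. They are also independent of the ordinary $z_j$ and the special $x_i$.

*Step 5: a positive estimate of the tail likelihood.* By (3) and compactness, there is $\omega\in(0,2k_0s-1)$ such that $|V'|<B_k$ on $\{V\le1-2ks+\omega\}$ for every $k$. For $z\in Z_1$, let $k=k(z)$ be the least positive integer with
$$V(z/L)>1-2ks+\omega.\tag{12}$$
Then $k\le k_0$. If $k\ge2$, minimality places $b(z)$ in a fixed compact subset of $(-B_{k-1},B_{k-1})$. Lemma 3 supplies a function $h_z$ with $c\le h_z\le C$ such that $E_\theta h_z$ and $e^{b(z)\theta}$ have the same Taylor coefficients of orders below $k$. If $k=1$, take $h_z=1$.

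Expand
$$\lambda_z(\theta)-E_\theta h_z=\sum_{j=0}^Kd_j\theta^j+O(|\theta|^{K+1}).$$
Uniformly in $z$, all the $d_j$ are bounded, and $d_j=O(1/L)$ for $j<k$ by (9). Define the random polynomial
$$R_z(\theta)=\sum_{j<k}d_j\theta^j+\sum_{j=k}^Kd_j\theta^{j-k}\Big\{\theta^k-\prod_{l=1}^k(\theta-T_l)\Big\},$$
and put
$$a_z=h_z(x_i)+R_z^\sharp(x_i).$$
After cancellation, every term inside the braces contains a factor $T_l$. All coefficients of $R_z$ are therefore $O(1/L)$, and so $0\le a_z\le C$ for all values of the data.

The polynomial $R_z$ is affine in each $T_l$. Independence, (7) and (11) give
$$\rho_z:=Ea_z-\lambda_z(\theta_i)=O\Big(\prod_{l=1}^k|\theta_i-ET_l|+n^{-2}\Big)=O(\delta^k+n^{-2}).$$
By (8) and (12), $q(z)\delta^{2k(z)}\le L^Cn^{-1-\omega}$. As $Z_1$ has length $O(L)$,
$$\gamma^{-1}\int_{Z_1}q(z)\rho_z^2\,dz=o(1/n).\tag{13}$$

*Step 6: special indices.* Put
$$\zeta=\gamma^{-1}\int_{Z_1}q(z)\{\lambda_z^\sharp(x_i)-a_z\}\,dz,$$
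which is uniformly $o(1)$ by (10). Draw $z_i$ from
$$\gamma^{-1}q(z)a_z1_{Z_1}(z)+p^0_0(z)\{G_z^\sharp(x_i)+\zeta\}1_{Z_0}(z).$$
This function is nonnegative. It has integral one because
$$\int_{Z_0}p_0^0(z)G_z^\sharp\,dz=1-\gamma^{-1}\int_{Z_1}q(z)\lambda_z^\sharp\,dz.$$

We bound the chi-squared divergence of the law of $z_i$ from $p^1_{\theta_i}$. On $Z_1$ the densities differ by $\gamma^{-1}q\rho_z$, and $p^1_{\theta_i}\ge c\gamma^{-1}q$. This part is $o(1/n)$ by (13).

On $Z_0$ the densities differ by $p^0_0\{E\zeta+O(n^{-2})\}$, and $p^1_{\theta_i}\ge cp^0_0$. Moreover,
$$E\zeta=-\gamma^{-1}\int_{Z_1}q(z)\rho_z\,dz+O(n^{-2}).$$
The Cauchy–Schwarz inequality, (10) and (13) give $(E\zeta)^2=o(1/n)$. The whole divergence is thus $o(1/n)$.

Given the marks, all the outputs are independent by Step 4. One plus the chi-squared divergence is multiplicative over independent coordinates, so the joint divergence tends to zero. This gives the approximation required in Step 2 and proves (b). ∎

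## D. Proof of Theorem 3

(a) The law $N(0,AL)$ corresponds to $V(t)=t^2/(2A)$. On $\{V\le\tau_k\}$ we have $|V'|\le(2\tau_k/A)^{1/2}$, so (3) holds when $A>v(s)$. Larger variances are obtained by adding independent Gaussian noise.

Conversely, suppose that eventually $\sigma_n^2\le AL$ with $0<A<v(s)$. Choose $k$ and $0<\alpha<\beta=\tau_k$ with $A<2\alpha/B_k^2$. The Gaussian quantiles satisfy
$$\limsup\frac{t_n(\beta)-t_n(\alpha)}L\le\sqrt{2A}\,(\sqrt\beta-\sqrt\alpha)\le(\beta-\alpha)\sqrt{\frac A{2\alpha}}<\frac{\beta-\alpha}{B_k},$$
so Theorem 1 applies.

(b) For the lower bound, we may shrink $\mathcal G_n$ to the cube in Assumption 2. The problem is then invariant under reflection, so we may assume $t_n(0)\ge0$. It follows that
$$\sum_k\{t_n(\tau_k)-t_n(\tau_{k+1})\}\le M_n.$$
If $\limsup M_n/L<\Lambda(s)$, every subsequence has a further subsequence along which one of these finitely many increments meets the hypothesis of Theorem 1. Hence $\Delta_n(Q_n)\to1$.

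For the construction, let $V_*$ be even, continuous and piecewise linear with $V_*(0)=0$. On the positive axis, give it slope $B_k$ where $\tau_{k+1}<V_*<\tau_k$, and a large slope $A\ge B_1$ where $V_*>\tau_1$. It is convex by (1), and it reaches $\tau_1$ at $\Lambda(s)$.

For $\omega>0$ put $V_1(t)=(1+\omega)V_*\{t/(1+2\omega)\}$. Where $V_1<(1+\omega)\tau_k$, its slope is at most $B_k(1+\omega)/(1+2\omega)$ in absolute value. Convolve $V_1$ with a smooth even density that has sufficiently small support and is positive at zero, and subtract the value at zero. The resulting $V$ meets the conditions of Theorem 2(b).

If $A$ is large enough, $V$ reaches $2$ at a point $t_1\le(1+3\omega)\Lambda(s)$. Conditioning the target law on $[-t_1L,t_1L]$ changes its $n$-fold product by $O(1/n)$, by Step 2 of Appendix C. Since $\omega$ is arbitrary, (b) follows. ∎

## E. Proof of Theorem 4

In this appendix, constants do not depend on $k$ or $b$.

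*Part (a).* Both densities have $B_1=1$. For $|b|<1$ and admissible $P$, integration by parts gives
$$P(b)\int e^{bx}f(x)\,dx=\int e^{bx}P(-\partial)f(x)\,dx>0.$$
Thus $B_k\ge1$, and equality follows from (1).

*Upper bound for Student densities.* Let $0<b<\min(B_k,1)$. Lemma 3 gives a bounded $h\ge0$ such that $U(\theta)=E_\theta h$ agrees with $e^{b\theta}$ through order $k$ at zero.

Fix $0<a<1$. On the strip $|\operatorname{Im}\theta|\le a$, the function $f(x-\theta)$ is analytic in $\theta$, with modulus at most $C(1+|\theta|)^{\nu+1}f(x)$. Since $U(0)=1$, the function $\{U(\theta)-e^{b\theta}\}/\cosh\theta$ is analytic and bounded by $C$ there. The map $\theta\mapsto\tanh\{\pi\theta/(4a)\}$ takes the open strip conformally onto the unit disc. By the Schwarz lemma,
$$|U(\theta)-e^{b\theta}|\le C\,|\cosh\theta|\,\big|\tanh\{\pi\theta/(4a)\}\big|^{k+1}.$$
Let $S=(2a^2/\pi)\log k$. For real $|\theta|\le S$, the last factor is at most $\exp(-k^{1-a})$. Hence $U(\theta)=\{1+o(1)\}e^{b\theta}$ on $[-S,S]$, uniformly in $\theta$ and $b$.

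Treating $|x|\le2S$ and $|x|>2S$ separately shows that
$$\int_{-S}^Sf(x-\theta)\,d\theta\le CS^{\nu+1}f(x+S).$$
Integration against $h$ gives $\int_{-S}^SU\le CS^{\nu+1}U(-S)$, and so
$$\frac{e^{2bS}-1}{2bS}\le CS^\nu.$$
Therefore $2bS\le\{\nu+o(1)\}\log S$. Taking the supremum over $b$ and then letting $a\uparrow1$,
$$B_k\le\Big\{\frac{\pi\nu}4+o(1)\Big\}\frac{\log\log k}{\log k}.\tag{14}$$

It follows from (2) that $v$ and $\Lambda$ tend to infinity as $s\to0$. They have finitely many linear pieces on each interval $[s_0,1/2)$, and being unbounded they have infinitely many in all. This proves (b).

*Lower bound for the Cauchy density.* Now fix $a>1$ and let $S=(2a/\pi)\log k$. For $0<b\le1$ put
$$m(\theta)=\int_0^\theta\Big[1-\tanh^{2k}\Big(\frac{\pi t}{4a}\Big)\Big]dt,\qquad U(\theta)=e^{bm(\theta)}.$$
Then $U$ agrees with $e^{b\theta}$ through order $k$ at zero. It is analytic near the strip $|\operatorname{Im}\theta|\le a$. On that strip the hyperbolic tangent has modulus at most one, so
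$$|m'(\theta)|\le\min\{2,\ 8ke^{-\pi|\operatorname{Re}\theta|/(2a)}\}.$$
On the real line we also have $0\le m'\le1$, and hence $|m|\le S+C$. For real $t$ and $|r|\le a$, it follows that
$$U(t)\ge ce^{-bS},\qquad|U'(t+ir)|\le Cbe^{bS}\min\{1,e^{-\pi(|t|-S)/(2a)}\}.\tag{15}$$

We now solve $f*h=U$. Use the Fourier transform $\hat u(\xi)=\int e^{-i\xi t}u(t)\,dt$, so that $\hat f(\xi)=e^{-|\xi|}$. Let $u(t)=\operatorname{Re}U'(t+ia)$. Shifting the contour gives $\hat u(\xi)=\cosh(a\xi)\widehat{U'}(\xi)$. Define a real function $J$ by
$$\hat J(\xi)=\frac{e^{|\xi|}-1}{i\xi\cosh(a\xi)}.$$
This transform is integrable and has bounded variation, so $|J(x)|\le C/(1+|x|)$.

The function $f*J*u$ has transform $(1-e^{-|\xi|})\widehat{U'}(\xi)/(i\xi)$. It therefore has the same derivative as $U-f*U$. Both functions vanish at infinity, the second because $U$ has finite limits at $\pm\infty$. Hence they are equal, and the bounded function $h=U+J*u$ satisfies $f*h=U$.

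By (15), $|J*u|\le Cbe^{bS}\log S$. Thus $h>0$ whenever $Cbe^{2bS}\log S<1$. For large $k$ this holds for all $0<b\le(\log S)/(2aS)$. For these $b$, every admissible $P$ of degree at most $k$ has
$$P(b)=P(\partial)U(0)=\int h\,P(-\partial)f>0.$$
Since $P(0)>0$ and $P(-x)$ is also admissible, $B_k\ge(\log S)/(2aS)$. Letting $a\downarrow1$ and using (14) with $\nu=1$ gives the stated equivalent for $B_k$.

Finally, fix $0<\omega<1$ and put $k_1=\lfloor\omega/(2s)\rfloor$ and $k_2=\lfloor1/(2s)\rfloor$. For small $s$, (1) and (2) give
$$\frac{1-\omega}{B_{k_1}}\le\Lambda(s)\le\frac1{B_{k_2}},\qquad\frac{2(1-\omega)}{B_{k_1}^2}\le v(s)\le\frac2{B_{k_2}^2}.$$
Let $s\to0$ and then $\omega\to0$ to finish the proof of (c). ∎

## F. Three lemmas

The lemmas use only Assumption 1. Write $\ell_j=(-\partial)^jf/f$.

**Lemma 1** (Nearly unbiased estimation). *Fix $K$. There are bounded functions $\phi_0=1,\phi_1,\dots,\phi_K$ with $\int\phi_j\ell_if=j!\,1_{\{i=j\}}$ for $0\le i,j\le K$. For $u\in C^{K+1}[-1,1]$ put*
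$$u^\sharp(x)=\sum_{j=0}^K\frac{u^{(j)}(0)}{j!}\phi_j(x),\qquad\|u\|=\max_{j\le K+1}\sup_{[-1,1]}|u^{(j)}|.$$
*Then $1^\sharp=1$, $|u^\sharp|\le C\|u\|$, and $|E_\theta u^\sharp-u(\theta)|\le C\|u\||\theta|^{K+1}$ for $|\theta|\le1$.*

*Proof.* A linear relation among $\ell_0,\dots,\ell_K$ would give a nonzero polynomial whose product with $\hat f$ vanishes identically. This is impossible because $\hat f\ne0$ near zero. These bounded functions therefore have a dual basis within their span in $L_2(f)$, and rescaling it gives the $\phi_j$. We have $\phi_0=1$ because $\int\ell_if=0$ for $i\ge1$.

The functions $E_\theta u^\sharp$ and $u(\theta)$ have the same derivatives through order $K$ at zero. Their derivatives of order $K+1$ are bounded by $C\|u\|$, so Taylor's theorem applies. ∎

**Lemma 2** (Admissible polynomials).

*(a) If $b\ne0$ is real and $(1-x/b)R(x)$ is admissible, then $R$ is admissible.*

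*(b) For every $b'>B_k$ there are $b\in(0,b')$, $c>0$ and a polynomial $P$ of degree at most $k$ with $P(-\partial)f\ge cf$ and $P(b)<0$.*

*(c) $B_1=\sup|f'/f|$, and $B_{2j}=B_{2j-1}$ for $j\ge1$.*

*Proof.* An admissible $P$ has $P(0)=\int P(-\partial)f>0$. By symmetry of $f$, the polynomial $P(-x)$ is also admissible.

(a) The bounded function $u=R(-\partial)f$ satisfies $u+u'/b\ge0$. If $b>0$, then $e^{bx}u(x)$ is nondecreasing and vanishes at $-\infty$. If $b<0$, it is nonincreasing and vanishes at $+\infty$. In both cases $u\ge0$.

(b) Some admissible polynomial of degree at most $k$ has a zero in $(0,b')$. By (a) we may divide out factors until this zero is simple. The polynomial is then negative at a nearby point $b$. Add a sufficiently small positive constant.

(c) The polynomial $1-x/b$ is admissible exactly when $|b|\ge\sup|f'/f|$. A real polynomial of even degree with one real zero has a second, counting multiplicity. By (a) the second can be divided out, which leaves the first zero in an admissible polynomial of lower degree. ∎

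**Lemma 3** (Matching an exponential). *For each $k\ge1$, $B_k>0$. For every compact $I\subset(-B_k,B_k)$ there are constants $c,C>0$ and jointly measurable functions $h_b(x)\in[c,C]$, $b\in I$, such that*
$$\int h_b\ell_jf=b^j\qquad(0\le j\le k).$$
*Equivalently, $E_\theta h_b$ agrees with $e^{b\theta}$ through order $k$ at zero.*

*Proof.* Let $\mathcal K$ be the set of vectors $(\int h\ell_jf)_{j=0}^k$, where $h$ is measurable, bounded, and bounded below by a positive constant. This is a convex cone. It is open, since $h$ can be perturbed by small multiples of the functions $\phi_j$ of Lemma 1.

Taking $h=1$ shows that $(1,b,\dots,b^k)\in\mathcal K$ for small $|b|$. For such $b$, every admissible $P$ of degree at most $k$ has $P(b)=\int h\,P(-\partial)f>0$ for a suitable $h$. Hence $B_k>0$.

Suppose that $|b|<B_k$ and $(1,b,\dots,b^k)\notin\mathcal K$. Separation gives a nonzero $P$ of degree at most $k$ with $P(b)\le0$ and $\int h\,P(-\partial)f\ge0$ for every allowed $h$. Then $P$ is admissible, so $P(0)>0$. It therefore has a real zero of modulus at most $|b|$, a contradiction.

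Thus $h_b$ exists for each $b\in I$. For $b'$ near $b$ we may use
$$h_b+\sum_{j=1}^k\frac{b'^j-b^j}{j!}\,\phi_j.$$
A finite cover of $I$ by such neighbourhoods gives the uniform bounds and the measurability. ∎
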